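\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Anytime Rate of Gradient Descent\\ with the Best Possible Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of gradient descent with D-Adaptation has a factor $\log n$ that its dual averaging counterpart avoids. We determine how much of this factor any choice of learning rates can remove. For unconstrained convex $G$-Lipschitz minimization from distance $D$, the optimal anytime rate of gradient descent is
\[
\Theta\left(\frac{DG}{\sqrt n}\sqrt{\frac{\log\log n}{\log\log\log n}}\right).
\]
The lower bound holds with exact subgradients and for any output point. It covers step sizes that are randomized, are of either sign, and depend on $D$, $G$ and all past function values and subgradients. Thus no learning rate rule gives gradient descent the guarantee of dual averaging. The upper bound is attained by a rule that reads only subgradients and, asymptotically, needs only a lower bound on $D$. We also show that D-Adapted gradient descent itself loses the full factor $\log n$.
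\end{abstract}

\section{Introduction}
Let $f:\mathbb R^p\to\mathbb R$ be convex and $G$-Lipschitz, with minimum value $f_*$ attained at a point $x_*$ satisfying $\|x_0-x_*\|\le D$. Gradient descent is the iteration
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\lambda_kg_k,\qquad g_k\in\partial f(x_k).
\end{equation}
Its textbook guarantee, for positive step sizes, is
\begin{equation}\label{eq:textbook}
\min_{k\le n}f(x_k)-f_*\le\frac{D^2+G^2\sum_{k=0}^n\lambda_k^2}{2\sum_{k=0}^n\lambda_k}.
\end{equation}
When $n$ is known, a constant step size gives the optimal rate $DG/\sqrt n$. An \emph{anytime} method must do well for all $n$ at once. The usual choice $\lambda_k\propto1/\sqrt k$ then loses a factor $\log n$ in \eqref{eq:textbook}, and the choice $\lambda_k\propto1/(\sqrt{k\log k}\,\log\log k)$ loses $\sqrt{\log n}\,\log\log n$. Dual averaging loses nothing \citep{nesterov09}.

This difference shaped D-Adaptation. \citet{dadapt} prove the asymptotic rate $\mathcal O(DG/\sqrt n)$ for their dual averaging method, and $\mathcal O(DG\log n/\sqrt n)$ for their gradient descent method (their Theorems~1 and~3). They adopt dual averaging for this reason, and attribute the logarithm to anytime gradient descent on unbounded domains in general. But \eqref{eq:textbook} is only an upper bound, and their own work shows that step sizes can extract a great deal of information from the trajectory. Could a better rule of the same kind remove the logarithm?

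We show that almost all of it can be removed, but that an unbounded factor always remains. Define the non-decreasing function
\[
L(n)=\frac{\log\log n}{\log\log\log n}\quad\text{for }n\ge e^{e^e},\qquad L(n)=e\quad\text{otherwise}.
\]
Every rule loses a factor of order $\sqrt{L(n)}$ (Theorem~\ref{thm:lower}), and Algorithm~\ref{alg:main} loses no more (Theorem~\ref{thm:upper}). To our knowledge, earlier lower bounds on the order of the loss from an unknown horizon in this function class need changing losses or noise, or concern only the last iterate. Ours concerns a fixed objective and an arbitrary output.

\section{Lower Bound}
An \emph{instance} is a convex function $f$ together with a fixed selection of one subgradient at each point. A \emph{step size rule} runs \eqref{eq:gd}, choosing $\lambda_k\in\mathbb R$ as a measurable function of $(f(x_i),g_i)_{i\le k}$ and a random seed. At each time $n$ it also reports a point $\hat x_n$, which may be any measurable function of $(f(x_i),g_i)_{i\le n}$ and the seed. We credit the rule with the best of all these points:
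\[
\Delta_n=\min\{f(x_0),\dots,f(x_n),f(\hat x_n)\}-f_*.
\]

\begin{theorem}\label{thm:lower}
Let $L(N)\ge48$, $p\ge2N$ and $D,G>0$. For every step size rule on $\mathbb R^p$, which may depend on $N$, $D$ and $G$, there are a time $1\le n\le N$ and a $G$-Lipschitz instance with $f(x_0)=0$ and $\|x_0-x_*\|\le D$ such that, with probability at least $1/32$,
\[
\Delta_n\ge\frac{DG}{250}\sqrt{\frac{L(N)}{n}}.
\]
\end{theorem}

The idea is as follows, with $D$ and $G$ of order one. Suppose that a rule always has error at most $K/\sqrt n$, and show it the maximum of $m$ new coordinates. The optimum might lie $2/\sqrt m$ lower. Therefore the rule must push every coordinate down by $1/\sqrt m$ within $K^2m$ steps. A step moves only one coordinate, so a typical coordinate is moved at most $K^2$ times. It must then jump over many of the $2K^2$ intervals
\[
\bigl[K^{-q}/\sqrt m,\;K^{1-q}/\sqrt m\bigr),\qquad q=1,\dots,2K^2.
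\]
We choose an interval that many coordinates jump over, and end the descent at its left endpoint $\theta/\sqrt m$. This uses about $\theta^2$ of our budget for $\|x_0-x_*\|^2$, while the overshoot adds about $K^2\theta^2$ to $\|x_k-x_*\|^2$.

We repeat this with ever larger $m$ until the budget is spent, which takes at most $K^{4K^2}$ repetitions. The iterate is now at distance about $K$ from $x_*$. Dual averaging would be pulled back toward $x_0$, but gradient descent can only follow the subgradients it is given. A last part of the function makes the return so slow that the error is of order $K/\sqrt n$ after all. The construction takes $n$ steps with $\log\log n=\mathcal O(K^2\log K)$, which explains the form of $L$.

The instance in Theorem~\ref{thm:lower} depends on $N$, whereas the headline rates of D-Adaptation are asymptotic statements about one function. In infinite dimension, the asymptotic viewpoint does not allow a better rate.

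\begin{theorem}\label{thm:asym}
Let $D,G>0$ and let $r_n=o(\sqrt{L(n)/n})$. For every step size rule on $\ell^2$ there is a $G$-Lipschitz instance with $\|x_0-x_*\|\le D$ such that, with probability at least $1/32$, we have $\Delta_n\ge r_n$ for infinitely many $n$.
\end{theorem}

\subsection{How Much Does D-Adaptation Lose?}
Gradient descent with D-Adaptation \citep[Algorithm~2]{dadapt} uses
\begin{equation}\label{eq:dadapt}
\lambda_k=\frac{d_k}{\sqrt{G^2+\sum_{i\le k}\|g_i\|^2}},\qquad
d_{k+1}=\max\left(d_k,\frac{\|s_{k+1}\|^2-\sum_{i\le k}\lambda_i^2\|g_i\|^2}{2\|s_{k+1}\|}\right),
\end{equation}
where $s_{k+1}=\sum_{i\le k}\lambda_ig_i$. Since $d_k$ never decreases, this rule can be driven much farther away. The factor $\log n$ in its non-asymptotic bound \citep[Appendix~B.2]{dadapt} is therefore sharp, even when $d_0$ is accurate and however the output is chosen.

\begin{theorem}\label{thm:dadapt}
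Let $d_0,G>0$, let $n$ exceed an absolute constant, and let $p\ge2n$. For the step sizes \eqref{eq:dadapt} and any deterministic choice of output, there is a $G$-Lipschitz instance on $\mathbb R^p$, whose solution set is at distance $D\in[d_0,2d_0]$ from $x_0$, such that
\[
\Delta_n\ge\frac{DG\log n}{288\sqrt n}.
\]
\end{theorem}

\section{Algorithm}
To match the lower bound, a rule must be able to raise its step size by a large factor at once, while knowing that it can afford the possible overshoot. As in D-Adaptation, we use what the subgradients prove about $x_*$. By convexity,
\[
\ip{g_i}{x_i-x_*}\ge f(x_i)-f_*\ge f(x_i)-f(x_l)\ge\ip{g_l}{x_i-x_l},
\]
so $x_*$ belongs to each of the nested closed convex sets
\[
V_k=\bigl\{v:\ \ip{g_i}{x_i-v}\ge\ip{g_l}{x_i-x_l}\ \text{ for all }0\le i,l<k\bigr\}.
\]
The estimate in \eqref{eq:dadapt} comes from one weighted sum of the constraints with $l=i$. We use $V_k$ to certify a different quantity. For parameters $E$ and $\kappa$, let
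\begin{equation}\label{eq:W}
\Psi_k(v)=E+(\kappa+1)\|v-x_0\|^2-\|x_k-v\|^2,\qquad W_k=\min_{v\in V_k}\Psi_k(v).
\end{equation}
Then $W_k$ is a computable lower bound on the slack in the inequality
\[
\|x_k-x_*\|^2\le E+(\kappa+1)\|x_0-x_*\|^2.
\]
Algorithm~\ref{alg:main} works in rounds and risks at most half of this slack in each. While the slack is small, every round either multiplies it by a large factor $\rho$ or visits a good point.

\begin{algorithm}[t]
\caption{Gradient Descent with Certified Slack}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, $d_0>0$, $G$
\STATE $k=0$
\FOR{epoch $j=1,2,\dots$}
\STATE $\rho=2+(\log j)^{1/10}$,\quad $\kappa=1024\rho^3$,\quad $E=d_0^2\,j/(j+1)$
\STATE $M=2^{j+2}$,\quad $S=\lceil4\log(j+1)/\log\rho\rceil$
\FOR{each of $S$ rounds}
\STATE $w=0$
\FOR{$t=0$ {\bfseries to} $3M-1$}
\STATE If $t\le2M$, set $w=\max\bigl(w,\min(d_0^2,W_k)\bigr)$, with $W_k$ from \eqref{eq:W}
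\STATE $g_k\in\partial f(x_k)$,\quad $\lambda_k=G^{-1}\sqrt{w/(6M)}$
\STATE $x_{k+1}=x_k-\lambda_kg_k$,\quad $k=k+1$
\ENDFOR
\ENDFOR
\ENDFOR
\STATE At any time $n$, report the best iterate $\hat x_n$ among $x_0,\dots,x_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every convex $G$-Lipschitz function on a Hilbert space and every $D\ge\max(d_0,\|x_0-x_*\|)$, Algorithm~\ref{alg:main} satisfies
\[
f(\hat x_n)-f_*\le C\,\frac{DG}{\sqrt n}\left(\sqrt{L(n)}+\frac D{d_0}\right)\qquad\text{for all }n\ge1.
\]
\end{theorem}

As $n\to\infty$, the bound is $\mathcal O(DG\sqrt{L(n)/n})$ for any $d_0\le D$. This replaces $\log n$ by $\sqrt{L(n)}$ in Theorem~3 of \citet{dadapt}, with the same inputs. Function values are used only to select the output. Taking $d_0=D$ and combining with Theorem~\ref{thm:lower} gives the price of an unknown horizon.

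\begin{corollary}
For large $N$ and $p\ge2N$,
\[
\inf_{\text{rules}}\ \sup_f\ \max_{1\le n\le N}\ \frac{\mathbb E[f(\hat x_n)-f_*]}{DG/\sqrt n}=\Theta\left(\sqrt{\frac{\log\log N}{\log\log\log N}}\right),
\]
where $f$ ranges over $G$-Lipschitz instances on $\mathbb R^p$ with a minimizer within distance $D$ of $x_0$.
\end{corollary}

\section{Discussion}
The loss in Theorem~\ref{thm:lower} needs three conditions together: the horizon is unknown, $f_*$ is unknown, and the method moves only along the current subgradient. Removing any one of them restores the rate $DG/\sqrt n$, by a constant step size, the Polyak step size, or dual averaging respectively. In particular, for anytime gradient descent it is strictly more useful to know $f_*$ than to know $D$.

\subsection{Limitations}
The factor $\sqrt{L(n)}$ is negligible for any practical $n$, so the lower bound is a limit on what can be proved and not a reason to avoid gradient descent. It needs a dimension that grows with the horizon, and it does not cover momentum, restarts, or line searches that make extra queries. Algorithm~\ref{alg:main} stores all subgradients and solves convex quadratic programs. Its purpose is to show that the lower bound is sharp, and we have not optimized its constants or its lower-order dependence on $D/d_0$.

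\section{Related Work}
\subsection{Learning-rate-free methods}
The gradient descent form of Prodigy \citep{prodigy} keeps the factor $\log n$ of D-Adaptation. Tamed DoG \citep{dog} keeps its iterates bounded by logarithmic damping of the step size. \citet{ch22,ch24} obtain doubly logarithmic upper and lower bounds on the cost of an unknown $D$, the lower bounds being for stochastic problems. Our double logarithm has a different origin, since $D$ is known and there is no noise.

\subsection{Online learning}
Mirror descent with varying step sizes can have much larger regret than dual averaging on unbounded domains; see \citet{op18}, \citet[Section~5.2]{orabona} and \citet{fang}. These are the closest earlier separations. They treat particular step sizes, and use losses that change from one step to the next.

\subsection{Last iterates}
\citet{harvey} showed that the last iterate loses a logarithm under standard schedules, and \citet{jain} removed it for a known horizon. \citet{ks} proved that $\sqrt{\log n/n}$ is the optimal anytime last-iterate rate for predetermined schedules on bounded domains. \citet{peng} give a last-iterate lower bound for adaptive rules under heavy-tailed noise. These results do not constrain the best or the averaged iterate.

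\subsection{Hard instances}
The maximum of coordinates is the classical hard function of \citet{ny}. The factor $\sqrt{1-c^2}$ in Lemma~\ref{lem:cone} is familiar from the analysis of subgradient methods on sharp functions by \citet{goffin}. \citet{hj} turn finite-horizon lower bounds into asymptotic ones by summing instances on orthogonal blocks. Theorem~\ref{thm:asym} uses the same principle, with a maximum in place of the sum.

\subsection{Coin-betting and bundle methods}
Risking only what has already been earned is the principle of reward doubling and coin-betting \citep{sm,op16}. Solving a quadratic program over past cuts is standard in level methods \citep{lnn}. Algorithm~\ref{alg:main} combines these ideas with the certified bounds of D-Adaptation.

\section{Conclusion}
D-Adapted gradient descent loses a factor $\log n$ against dual averaging. Better learning rates reduce the loss to $\sqrt{\log\log n/\log\log\log n}$, and no learning rates reduce it further. How the loss depends on the dimension, when the dimension is fixed, remains open.

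\appendix
\section{Core Theory}
In all proofs we translate and rescale so that $x_0=0$ and $G=1$. We write $x[i]$ for the $i$th coordinate of $x$, $x[{<}i]$ for the vector of its first $i-1$ coordinates, and $e_i$ for the $i$th basis vector. Our instances are maxima of ordered lists of convex pieces, and the selected subgradient always comes from the first piece that attains the maximum. Runs on different instances are compared using the same random seed.

The first lemma lets us ignore the reported point.

\begin{lemma}\label{lem:hide}
Let $F$ be a $1$-Lipschitz instance on $\mathbb R^p$ that does not depend on $x[p]$ and attains its minimum $F_*$. Suppose that with probability at least $\pi>0$ a rule has $F(x_k)-F_*\ge2\varepsilon>0$ for all $k\le n$. Then on one of the two instances
\[
f^\pm(x)=\max\{F(x),\,F_*+|x[p]\pm\varepsilon|\}
\]
it has $\Delta_n\ge\varepsilon$ with probability at least $\pi/2$. Moreover, $f^\pm(0)=F(0)$, and the minimizers of $f^\pm$ are the minimizers of $F$ with $x[p]=\mp\varepsilon$.
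\end{lemma}
\begin{proof}
The last sentence is immediate, since $F(0)\ge F_*+2\varepsilon$. In the run on $F$ we have $x_k[p]=0$. On the assumed event, the new piece is therefore inactive at $x_0,\dots,x_n$. The runs on $F$, $f^+$ and $f^-$ then agree up to time $n$ and report the same point. At least one of the numbers $|\hat x_n[p]\pm\varepsilon|$ is at least $\varepsilon$.
\end{proof}

Next we build a function on which no step sizes can approach the origin quickly. Given integers $m,n\ge1$ and $c\in(0,1)$, let $s=\sqrt{1-c^2}$ and
\begin{equation}\label{eq:cone}
\Phi(y)=\max\{\phi_1(y),\dots,\phi_{m+n+1}(y),0\},\qquad
\phi_i(y)=\begin{cases}y[i],&i\le m,\\ c\,\|y[{<}i]\|+s\,y[i],&i>m.\end{cases}
\end{equation}
Each piece is convex, positively homogeneous and $1$-Lipschitz, and $\min\Phi=\Phi(0)=0$. For $i>m$, call $y$ \emph{$i$-ready} if it is supported on the first $i-1$ coordinates and $\phi_l(y)<c\|y\|$ for all $l<i$. A ready point is nonzero.

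\begin{lemma}\label{lem:cone}
Run gradient descent on $\Phi$ from an $(m+1)$-ready point $y_0$, with arbitrary real step sizes. Then for all $k\le n$,
\[
\Phi(y_k)\ge c\|y_k\|\qquad\text{and}\qquad\|y_k\|\ge s^k\|y_0\|.
\]
All subgradients $g_0,\dots,g_n$ have unit norm. If the step sizes are positive, then also $\|y_k\|\ge\|y_0\|-c\sum_{l<k}\lambda_l$.
\end{lemma}
\begin{proof}
Let $y$ be $i$-ready and $r=\|y\|$. The pieces $\phi_l$ with $l\ge i$ all equal $cr$ at $y$, so the selected subgradient is the unit vector $g=cy/r+se_i$. Consider a point on the line of the step:
\[
z=y-tg=\alpha y-st\,e_i,\qquad\alpha=1-ct/r.
\]
We have $\|z\|\ge\alpha r=r-ct$, and
\[
\|z\|^2=\alpha^2r^2+s^2t^2=s^2r^2+(t-cr)^2\ge s^2r^2.
\]

Suppose $t\le0$. Then $\phi_i(z)=cr+|t|$. Every other piece has grown by at most $|t|$, so $\phi_i$ is still the first maximal piece. Its gradient at $z$ is again $g$.

Suppose $t>0$. We claim that $z$ is $(i+1)$-ready. First, $\phi_i(z)=c|\alpha|r-s^2t<c\|z\|$. For $l<i$ we have $\phi_l(z)=\phi_l(\alpha y)$. If $\alpha\ge0$, this is at most $c\alpha r<c\|z\|$. If $\alpha<0$, then $|\alpha|r<ct$, so
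\[
\|z\|^2>\alpha^2r^2(1+s^2/c^2)=\alpha^2r^2/c^2,
\]
and $\phi_l(z)\le|\alpha|r<c\|z\|$. This proves the claim.

Thus the iterates stay on the line through an $i$-ready point $y$, where the norm is at least $s\|y\|$, until they reach an $(i+1)$-ready point of that line. With a positive step size this takes one step. Induction gives the statements about norms. Finally, $y_k$ is supported on the first $m+n$ coordinates, so $\Phi(y_k)\ge\phi_{m+n+1}(y_k)=c\|y_k\|$.
\end{proof}

\subsection{Non-asymptotic analysis}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling we may take $D=3$. Set
\[
K=\bigl\lfloor\sqrt{L(N)/3}\bigr\rfloor\ge4,\qquad Q=2K^2,\qquad B=4K^Q,\qquad m_j=B^{2j},\qquad T_j=K^2m_j.
\]
Only indices $j\le K^{2Q}+1$ will occur. Since $\log B\le K^3$, these satisfy $\log T_j\le5K^{2Q}\log B\le K^{5K^2}$. Also $5K^2\log K\le\frac56L(N)\log L(N)\le\log\log N$. Hence $T_j\le N$.

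We will find $n\le N$ and a $1$-Lipschitz instance $F$, independent of $x[p]$, with $F(0)=0$ and a minimizer of squared norm at most $8$, such that $n\ge K^2$ and
\begin{equation}\label{eq:goal}
\mathbb P\left(F(x_k)-F_*\ge\frac K{16\sqrt n}\ \text{ for all }k\le n\right)\ge\frac1{16}.
\end{equation}
Lemma~\ref{lem:hide} with $\varepsilon=K/(32\sqrt n)\le1$ then proves the theorem, because $8+\varepsilon^2\le D^2$ and $K\ge\frac45\sqrt{L(N)/3}\ge\frac{96}{250}\sqrt{L(N)}$.

\medskip\noindent\emph{Step 1: levels.}
Let $I_1,I_2,\dots$ be consecutive groups of coordinates with $|I_j|=m_j$. We choose numbers $\theta_j\in\{K^{-1},\dots,K^{-Q}\}$ one at a time, and set
\[
a_j=\theta_jB^{-j},\qquad h_1=0,\qquad h_{j+1}=h_j+a_j,\qquad
f_j(x)=\max_{l\le j}\max_{i\in I_l}\,(x[i]-h_l).
\]
Note that $f_j$ depends only on $\theta_1,\dots,\theta_{j-1}$, and that $m_ja_j^2=\theta_j^2$. We stop at the first $J$ with $\sum_{j\le J}\theta_j^2\ge1/2$. Then $J\le K^{2Q}$ and $\sum_{j\le J}\theta_j^2\le1$. Since $4B^{-l-1}\le a_l\le B^{-l}$, we have
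\begin{equation}\label{eq:tail}
h_j+2B^{-j}-h_l\le a_l+2\sum_{i>l}B^{-i}\le2a_l\qquad\text{for }l<j.
\end{equation}

\noindent\emph{Step 2: choosing $\theta_j$.}
Run the rule on $f_j$. This run is well defined although $f_j$ is unbounded below. Let $A_j$ be the event that $f_j(x_k)\le-h_j-B^{-j}$ for some $k\le T_j$.

Suppose first that $\mathbb P(A_j)\le1/2$. Take $F=\max\{f_j,-h_j-2B^{-j}\}$ and $n=T_j$. This function is minimized at the point whose coordinates in $I_l$ equal $-(h_j+2B^{-j}-h_l)$ for $l\le j$, and whose other coordinates vanish. By \eqref{eq:tail}, its squared norm is at most $4\sum_{l<j}\theta_l^2+4\le8$. Outside $A_j$, the runs on $F$ and $f_j$ agree up to time $n$, and all their errors exceed $B^{-j}=K/\sqrt n$. So \eqref{eq:goal} holds and we are done.

We may therefore assume that $\mathbb P(A_j)>1/2$ at every level. For $i\in I_j$ and $1\le q\le Q$, say that $i$ \emph{skips} $q$ if, in the run on $f_j$,
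\[
-x_k[i]\notin\bigl[K^{-q}B^{-j},\,K^{1-q}B^{-j}\bigr)\qquad\text{for all }k\le T_j.
\]
These intervals are disjoint and exclude $0$, and each step changes at most one coordinate. So at most $T_j=Qm_j/2$ of the $Qm_j$ pairs $(i,q)$ fail to be skips. Averaging over $q$, we can fix a value of $q$ for which
\[
Z_j=\mathbf 1_{A_j}\cdot\#\{i\in I_j:\ i\text{ skips }q\}\qquad\text{satisfies}\qquad\mathbb EZ_j\ge m_j/4.
\]
Set $\theta_j=K^{-q}$, and call the coordinates counted by $Z_j$ \emph{marked}.

\medskip\noindent\emph{Step 3: marked coordinates overshoot.}
Consider the run on $f_J$. For $j\le J$, let $\tau_j\le\infty$ be the first time at which $f_j(x_k)\le-h_{j+1}$. Since $f_j\le f_J$, we have $\tau_j\le\tau_J$. A piece from a later group has value at most $-h_{j+1}$ as long as its coordinate is zero. By induction on time, the runs on $f_J$ and $f_j$ therefore have the same iterates up to and including time $\tau_j$.

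On $A_j$ we have $\tau_j\le T_j$. At time $\tau_j$, every $i\in I_j$ has $-x[i]\ge a_j$. A marked coordinate avoids $[a_j,Ka_j)$, so
\begin{equation}\label{eq:over}
x_{\tau_j}[i]\le-Ka_j\qquad\text{for every marked }i\in I_j.
\end{equation}
The variable $Y=\sum_{j\le J}Z_ja_j^2$ lies in $[0,1]$ and has $\mathbb EY\ge\frac14\sum_j\theta_j^2\ge1/8$. Hence $\mathbb P(Y\ge1/16)\ge1/16$.

\medskip\noindent\emph{Step 4: the final instance.}
Let
\[
m=\sum_{j\le J}m_j,\qquad n=T_{J+1},\qquad c=\frac1{\sqrt n},\qquad R=\frac K8,\qquad H=h_{J+1}+2B^{-J-1}.
\]
Define $x_*[i]=-(H-h_j)$ for $i\in I_j$, $j\le J$, and $x_*[i]=0$ otherwise. By \eqref{eq:tail}, $|x_*[i]|\le2a_j$ on $I_j$, and so $\|x_*\|\le2$. With $\Phi$ from \eqref{eq:cone}, set
\[
F(x)=\Phi(x-x_*)-H.
\]
This function uses $m+n+1<2n\le p$ coordinates and is minimized at $x_*$. Its first $m$ pieces are exactly those of $f_J$. Since $c\|x_*\|\le H$, we have $F(0)=0$.

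Run the rule on $F$ and write $y_k=x_k-x_*$. Let $\sigma\le\infty$ be the first time at which $\max_{i\le m}y_k[i]<c\|y_k\|$. By induction, for $k\le\sigma$ the point $y_k$ is supported on the first $m$ coordinates, the iterate $x_k$ is the same as in the run on $f_J$, and
\begin{equation}\label{eq:gap}
F(x_k)-F_*=\max\Bigl\{\max_{i\le m}y_k[i],\ c\|y_k\|\Bigr\}.
\end{equation}
Before time $\sigma$, the selected coordinate of $y_k$ is nonnegative. Hence negative coordinates do not move.

Assume that $Y\ge1/16$, and let $k\le\sigma$. If $k<\tau_J$, then
\[
\max_{i\le m}y_k[i]=f_J(x_k)+H>2B^{-J-1}\ge cR.
\]
If $k\ge\tau_J$, then by \eqref{eq:over} each marked $i\in I_j$ had $y_{\tau_j}[i]\le-(K-2)a_j$ and has not moved since. Therefore
\[
\|y_k\|\ge(K-2)\sqrt Y\ge R.
\]
In both cases the error \eqref{eq:gap} is at least $cR$.

If $\sigma$ is finite, the error at time $\sigma$ equals $c\|y_\sigma\|$. So $\|y_\sigma\|\ge R$, and $y_\sigma$ is $(m+1)$-ready. By Lemma~\ref{lem:cone}, the error during the next $n$ steps is at least
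\[
cR\,(1-1/n)^{n/2}\ge\frac{cR}2=\frac K{16\sqrt n}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Asymptotic analysis}
\begin{proof}[Proof of Theorem~\ref{thm:asym}]
We split the coordinates into consecutive finite blocks $x^{(1)},x^{(2)},\dots$ and construct a function $\psi_t$ on block $t$, with minimum $\mu_t$. Start with $\mu_0=0$, $n_0=0$ and $D_1=D/2$.

At stage $t$, choose $N_t$ so large that $L(N_t)\ge48$ and every $n\ge L(N_t)/250^2$ satisfies
\[
n>n_{t-1}\qquad\text{and}\qquad r_n\le\frac{D_t}{500}\sqrt{L(n)/n}.
\]
Give block $t$ dimension $2N_t$. The given rule induces a rule for functions $u$ on this block, by simulating its run on
\[
F_t(x)=\max\bigl\{\psi_1(x^{(1)}),\dots,\psi_{t-1}(x^{(t-1)}),\ \mu_{t-1}+D_t+u(x^{(t)})\bigr\}.
\]
The induced rule copies the step size when the last piece is selected, and uses step size zero otherwise. It reports $\hat x_n^{(t)}$.

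Apply Theorem~\ref{thm:lower} to the induced rule with distance $D_t$. We obtain an instance $u_t$ with $u_t(0)=0$, a time $n_t\le N_t$, and an event $\Omega_t$ of probability at least $1/32$ on which the induced rule has
\[
\Delta_{n_t}\ge\varepsilon_t:=\frac{D_t}{250}\sqrt{L(N_t)/n_t}.
\]
The initial error is at most $D_t$, so $\varepsilon_t\le D_t$, that is, $n_t\ge L(N_t)/250^2$. Hence $n_t>n_{t-1}$ and $r_{n_t}\le\varepsilon_t/2$. Fix $u=u_t$, and set $\psi_t=\mu_{t-1}+D_t+u_t$ and $D_{t+1}=\varepsilon_t/4\le D_t/4$.

We have $\mu_{t-1}\le\mu_t\le\psi_t(0)=\mu_{t-1}+D_t$. Consequently,
\begin{equation}\label{eq:later}
\mu_l\le\psi_l(0)\le\mu_t+\sum_{i>t}D_i\le\mu_t+\varepsilon_t/2\qquad\text{for }l>t.
\end{equation}
Let $f(x)=\sup_t\psi_t(x^{(t)})$, with an arbitrary subgradient selected where the supremum is not attained. This function is finite, convex and $1$-Lipschitz. Concatenating minimizers of the $\psi_t$ gives a minimizer of norm at most $\sum_tD_t\le D$, and $f_*=\sup_l\mu_l\le\mu_t+\varepsilon_t/2$ for every $t$.

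On $\Omega_t$, the run on $F_t$ has $\psi_t(x_k^{(t)})\ge\mu_t+\varepsilon_t$ for $k\le n_t$. By \eqref{eq:later}, the later pieces are inactive at these points, so the runs on $f$ and $F_t$ agree up to time $n_t$. The run on $f$ therefore has $\Delta_{n_t}\ge\varepsilon_t/2\ge r_{n_t}$. Finally, infinitely many $\Omega_t$ occur with probability at least $\limsup_t\mathbb P(\Omega_t)\ge1/32$.
\end{proof}

\section{Gradient Descent with D-Adaptation}
\begin{proof}[Proof of Theorem~\ref{thm:dadapt}]
Rescale so that $d_0=1/2$, and let
\[
m=\lfloor\sqrt n\rfloor,\qquad b=\frac1{2\sqrt m},\qquad R=\frac{\sqrt{\log n}}6,\qquad c=\frac R{2\sqrt n}.
\]
Take $x_*=-b\sum_{i\le m}e_i$ and $F(x)=\Phi(x-x_*)$. Every minimizer has $x[i]\le-b$ for $i\le m$, so the solution set is at distance $\|x_*\|=1/2$. The inequality underlying D-Adaptation,
\[
0\le\sum_{i\le k}\lambda_i\ip{g_i}{x_i-x_*}\le\|s_{k+1}\|\|x_*\|-\frac12\Bigl(\|s_{k+1}\|^2-\sum_{i\le k}\lambda_i^2\|g_i\|^2\Bigr),
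\]
shows that $d_k=1/2$ throughout.

Define $y_k$ and $\sigma$ as in Step~4 above. As there, \eqref{eq:gap} holds for $k\le\sigma$, and negative coordinates do not move before time $\sigma$. The subgradients are basis vectors before time $\sigma$, and unit vectors afterwards by Lemma~\ref{lem:cone}. So $\lambda_k=1/(2\sqrt{k+2})$ for $k\le n$, and $\sum_{k<n}\lambda_k\le\sqrt n$.

For large $n$, induction shows that $g_k=e_{k+1}$ for $k<m$. Indeed, coordinate $k+1$ is the first with the largest value $b$, and
\[
c\|y_k\|\le\frac c2\sqrt{1+\log(m+1)}\le b.
\]
So $\sigma\ge m$, and the first $m$ errors equal $b\ge cR$. If $k+2\le m/4$, then $y_m[k+1]=b-\lambda_k\le-\lambda_k/2$. Hence, for $m\le k\le\sigma$,
\[
\|y_k\|^2\ge\sum_{l=2}^{\lfloor m/4\rfloor}\frac1{16\,l}=\Bigl(\frac1{32}-o(1)\Bigr)\log n\ge R^2.
\]
For $\sigma\le k\le n$, Lemma~\ref{lem:cone} gives $\|y_k\|\ge R-c\sqrt n=R/2$. All errors up to time $n$ are therefore at least $cR/2=\log n/(144\sqrt n)$.

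Apply Lemma~\ref{lem:hide} with $\varepsilon=\log n/(288\sqrt n)$. The rule is deterministic, so the conclusion holds surely. The new solution set is at distance $D=\sqrt{1/4+\varepsilon^2}\in[1/2,1]$.
\end{proof}

\section{Gradient Descent with Certified Slack}
Let $u_k$ be the minimizer in \eqref{eq:W}. The function $\Psi_k$ is $\kappa\|v\|^2$ plus an affine function, so
\begin{equation}\label{eq:growth}
\Psi_k(v)\ge W_k+\kappa\|v-u_k\|^2\qquad\text{for }v\in V_k.
\end{equation}
When discussing a single round, we count time from its start, so that it runs from $0$ to $3M$. All quantities, including $W_{3M}$, use the parameters of that round. The step sizes within a round are non-decreasing, and constant from time $2M$ on. For $i\le t\le3M$,
\begin{equation}\label{eq:incr}
\Psi_t(v)-\Psi_i(v)=\sum_{l=i}^{t-1}\bigl(2\lambda_l\ip{g_l}{x_l-v}-\lambda_l^2\|g_l\|^2\bigr).
\end{equation}
This is an affine function of $v$ with gradient $2(x_t-x_i)$. If $v\in V_t$, each inner product in it is nonnegative.

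\begin{lemma}\label{lem:slack}
Epoch $j$ starts with slack at least $d_0^2/(j(j+1))$. In every round, $W_t\ge\frac12\max_{l\le t}W_l>0$ for all $t\le3M$. Moreover,
\[
\|x_t-x_*\|^2\le2\kappa D^2\qquad\text{and}\qquad\|u_t-x_*\|^2\le2D^2.
\]
\end{lemma}
\begin{proof}
Suppose a round starts with $W_0>0$. Given $t$, let $i\le t$ maximize $W_i$. Then $\sum_{l<t}\lambda_l^2\le3M\cdot W_i/(6M)=W_i/2$. Applying \eqref{eq:incr} at $u_t\in V_t\subseteq V_i$ gives $W_t\ge W_i/2$. So the slack stays positive through the epoch.

The first epoch starts with slack $d_0^2/2$. On entering epoch $j\ge2$, the parameter $\kappa$ increases and $E$ increases by $d_0^2/(j(j+1))$. This proves the first two claims by induction. Finally, \eqref{eq:growth} at $v=x_*$ gives
\[
\|x_t-x_*\|^2+\kappa\|u_t-x_*\|^2\le E+(\kappa+1)D^2\le2\kappa D^2.\qedhere
\]
\end{proof}

Call a round \emph{poor} if $W_0\le d_0^2/\rho^2$, and \emph{rich} otherwise. The point of the next lemma is that its bound does not depend on $\rho$.

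\begin{lemma}\label{lem:round}
If a poor round has $W_{3M}\le\rho W_0$, then $\min_{t<3M}f(x_t)-f_*\le34D/\sqrt M$.
\end{lemma}
\begin{proof}
Write $W=W_0$. By Lemma~\ref{lem:slack} and $\rho\ge2$, we have $W_t\le2\rho W\le d_0^2$ throughout the round, so the cap $d_0^2$ has no effect. Let $\eta=\lambda_0=\sqrt{W/(6M)}$ and $\delta=\lambda_{2M}$. Then
\[
\eta\le\lambda_t\le\delta\le\sqrt{2\rho}\,\eta\le\rho\eta,\qquad\sum_{t<3M}\lambda_t^2\le\rho W.
\]
Let $u=u_{3M}$ and $a_t=\ip{g_t}{x_t-u}\ge0$. By \eqref{eq:growth} and \eqref{eq:incr}, for every $t\le3M$,
\[
\rho W\ge\Psi_{3M}(u)\ge\kappa\|u-u_t\|^2+2\sum_{l=t}^{3M-1}\lambda_la_l-\rho W.
\]
It follows that
\begin{equation}\label{eq:small}
\|u-u_t\|^2\le\frac{2\rho W}\kappa,\qquad\sum_{l<3M}a_l\le\frac{\rho W}\eta=6\rho M\eta.
\end{equation}
Since $u\in V_{3M}$, we have $\ip{g_l}{x_i-x_l}\le a_i$ for all $i,l<3M$. Thus, for $i<3M$ and $i\le t\le3M$,
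\begin{equation}\label{eq:move}
\|x_t-x_i\|^2=\sum_{l=i}^{t-1}\bigl(\lambda_l^2\|g_l\|^2+2\lambda_l\ip{g_l}{x_i-x_l}\bigr)\le3M(\delta^2+2\delta a_i).
\end{equation}
We now use the three thirds of the round in turn.

\medskip\noindent\emph{First third.}
By \eqref{eq:small}, some $i<M$ has $a_i\le6\rho\eta$. For $t\ge i$, \eqref{eq:move} gives $\|x_t-x_i\|^2\le39M\rho^2\eta^2\le8\rho^2W$. Hence
\[
2\|x_t-x_i\|\,\|u-u_t\|\le8W\sqrt{\rho^3/\kappa}=W/4.
\]
So replacing $u_t$ by $u$ in \eqref{eq:incr} changes its value by at most $W/4$. Since $\Psi_i(u_t)\ge W_i\ge W/2$, we obtain
\begin{equation}\label{eq:gain}
W_t=\Psi_t(u_t)\ge\frac W4+\sum_{l=i}^{t-1}\lambda_l(2a_l-\lambda_l)\qquad\text{for }i\le t\le3M.
\end{equation}

\noindent\emph{Second third.}
We claim that $a_{i'}\le18\delta$ for some $i'$ with $i\le i'<2M$. Suppose not, and define
\[
b_t=\Bigl(\frac W4+18\delta\sum_{l=i}^{t-1}\lambda_l\Bigr)^{1/2},\qquad\beta=\frac{6\delta}{\sqrt{6M}}.
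\]
For $i\le t\le2M$, \eqref{eq:gain} gives $W_t\ge b_t^2$, and so $\lambda_t\ge b_t/\sqrt{6M}$. Since $M\ge2\rho$, we also have $\beta\le\rho\sqrt W/M\le\sqrt W/2\le b_t$. Therefore
\[
b_{t+1}^2=b_t^2+18\delta\lambda_t\ge b_t^2+3\beta b_t\ge(b_t+\beta)^2.
\]
This yields $b_{2M}>M\beta=\delta\sqrt{6M}$, which contradicts $\delta=\lambda_{2M}\ge b_{2M}/\sqrt{6M}$.

\medskip\noindent\emph{Last third.}
By \eqref{eq:move}, both $x_{2M}$ and $x_{3M}$ are within $\delta\sqrt{111M}\le11\delta\sqrt M$ of $x_{i'}$. The step size between them is constantly $\delta$, so $\|\sum_{t=2M}^{3M-1}g_t\|\le22\sqrt M$. Convexity, \eqref{eq:small} and Lemma~\ref{lem:slack} give
\[
\frac1M\sum_{t=2M}^{3M-1}\bigl(f(x_t)-f_*\bigr)\le\frac1M\sum_{t=2M}^{3M-1}\bigl(a_t+\ip{g_t}{u-x_*}\bigr)\le6\rho\eta+\frac{22\sqrt2D}{\sqrt M}.
\]
The round is poor, so $6\rho\eta\le\sqrt6\,d_0/\sqrt M$. It remains to use $d_0\le D$ and $\sqrt6+22\sqrt2\le34$.
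\end{proof}

\begin{lemma}\label{lem:epoch}
The smallest error $\varepsilon$ among the iterates of epoch $j$ satisfies
\[
\varepsilon\le\frac D{\sqrt M}\max\left\{34,\ \frac{7\kappa\rho D}{Sd_0}\right\}.
\]
\end{lemma}
\begin{proof}
Suppose $\varepsilon>34D/\sqrt M$. By Lemma~\ref{lem:round}, each poor round multiplies the slack by more than $\rho$. By Lemma~\ref{lem:slack}, each rich round multiplies it by at least $1/2\ge1/\rho$. Let $P$ and $P'$ be the numbers of poor and rich rounds, so that $P+P'=S$. If $P\ge1$, the slack at the start of the last poor round shows that
\[
\rho^{P-1-P'}\frac{d_0^2}{j(j+1)}\le\frac{d_0^2}{\rho^2}.
\]
Hence $P-P'\le2\log(j+1)/\log\rho\le S/2$. So $P'\ge S/4$, which also holds if $P=0$.

Every step of the epoch has $\lambda_k\le d_0/\sqrt{6M}\le\varepsilon$, and therefore
\[
\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2\lambda_k\varepsilon+\lambda_k^2\le\|x_k-x_*\|^2-\lambda_k\varepsilon.
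\]
In a rich round, $\lambda_k\ge d_0/(\rho\sqrt{6M})$. Summing over the epoch and using Lemma~\ref{lem:slack}, we get
\[
\frac S4\cdot3M\cdot\frac{d_0\,\varepsilon}{\rho\sqrt{6M}}\le2\kappa D^2.
\]
The claim follows because $8\sqrt6/3\le7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Index the parameters by their epoch. As $j\to\infty$,
\[
S_j=\Theta\left(\frac{\log j}{\log\log j}\right),\qquad\kappa_j\rho_j=\Theta\bigl((\log j)^{2/5}\bigr)=\mathcal O\bigl(\sqrt{S_j}\bigr).
\]
Epoch $j$ ends at time $\sum_{i\le j}3M_iS_i=\Theta(2^jS_j)$. Let $j$ be the last epoch completed by time $n$. For $n$ larger than an absolute constant, we then have $j=\Theta(\log n)$, $S_j=\Theta(L(n))$ and $M_jS_j=\Theta(n)$. Lemma~\ref{lem:epoch} gives
\[
f(\hat x_n)-f_*=\mathcal O\left(\frac D{\sqrt{M_j}}+\frac{D^2}{d_0\sqrt{M_jS_j}}\right)=\mathcal O\left(D\sqrt{\frac{L(n)}n}+\frac{D^2}{d_0\sqrt n}\right),
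\]
with absolute implied constants. The remaining values of $n$ are covered by $f(\hat x_n)-f_*\le f(x_0)-f_*\le D$.
\end{proof}

\end{document}
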